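# Noise Slack: The Price of an ERM Oracle in Competitive Agnostic Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner is *competitive* if, on every hypothesis class and data distribution, it requests about as few labels as the best procedure designed for that instance. Under adversarial label noise, the known competitive learner enumerates the class, and it is compared with a procedure that must withstand a constant factor more noise. We determine when enumeration can be replaced by an empirical risk minimization (ERM) oracle. The answer depends on the ratio $s$ between the two noise levels, which we call the *slack*.

For classes of log-size $d$ and noise level $\eta$, we give a learner that makes $e^{O(d/s)}\mathrm{poly}(d/\eta)$ oracle calls and works from a finite unlabeled sample. Its label cost is within a factor $d^3\exp(O(\sqrt{\ln(1/\eta)\ln d}))$ of the benchmark. Conversely, there are classes of VC dimension $O(v)$ on which the benchmark needs $O(v)$ labels, while every oracle learner that reaches error $\varepsilon$ needs $e^{\Omega(v/s)}$ calls or $\Omega(v/(s\varepsilon))$ labels. Constant slack is therefore unattainable with polynomially many calls, and the two bounds place the threshold at $s=\Theta(d/\ln(1/\eta))$. An oracle that accepts one linear side constraint restores constant slack.

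## 1 Introduction

The value of choosing which labels to request varies enormously between learning problems. It is therefore natural to judge an active learner against the best procedure for the instance at hand. Without noise, greedy splitting of the version space comes within a logarithmic factor of that procedure (Dasgupta, 2004). Price and Zhou (2023) obtained a logarithmic factor under adversarial noise: at noise level $\eta$, their learner competes with the best procedure that tolerates noise $O(\eta)$.

Their learner knows the data distribution and runs in time polynomial in the number of hypotheses, which is usually exponential in the dimension. They ask whether a finite unlabeled sample suffices, and whether structure in the class can remove the dependence on its cardinality. The standard structural assumption in agnostic learning is that ERM can be performed. Several agnostic active learners are efficient under this assumption, but none is known to be competitive.

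An example adapted from Price and Zhou shows what is at stake. Suppose each of about $1/\varepsilon$ hypotheses is positive on its own region of mass $2\varepsilon$, and also writes its index in binary on a small set of *key* points. Reading the key takes a logarithmic number of labels, whereas sampling where hypotheses disagree can take nearly $1/\varepsilon$. A competitive learner must discover such keys through the oracle. Under noise it must also decide whether a blank key could have been erased by the adversary. This second task turns out to be the obstacle.

Our contributions are as follows, with the bounds collected in Table 1.

- We show that the guarantee of Price and Zhou cannot be obtained with a subexponential number of ERM calls. At constant slack, such a learner can be forced to use essentially as many labels as a passive one.
- We give a competitive learner whose oracle cost falls exponentially as the slack grows. It requests labels only from a polynomial-size unlabeled sample.
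- We match the two bounds, identifying up to a constant factor the slack at which polynomially many calls suffice.
- We show that ERM with one linear side constraint achieves constant slack with polynomially many calls.

| Name | New result | Location |
|---|---|---|
| Learning with ERM | $e^{O(d/s)}\mathrm{poly}(d/\eta)$ calls, with label overhead $\eta^{-o(1)}$ when $d=\eta^{-o(1)}$ | §5.1 |
| Constrained ERM | The same overhead with constant slack and polynomially many calls | §5.2 |
| Hardness | $e^{\Omega(v/s)}$ calls or $\Omega(v/(s\varepsilon))$ labels, against a benchmark of $O(v)$ | §6 |
| Threshold | Polynomially many calls suffice exactly when $s=\Omega(d/\ln(1/\eta))$ | §6.4 |

*Table 1: Main results. The parameter ranges are given in the formal statements.*

### 1.1 Organization

We define the problem in §2 and extract the property of the benchmark that we need in §3. We describe the learner in §4, prove its guarantee in §5, and prove the lower bound in §6. Earlier work is discussed in §7, and §8 concludes. The Appendix contains the remaining proofs.

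## 2 Agnostic Active Learning with an Oracle

### 2.1 Instances and Learners

An instance consists of a class $H$ of binary classifiers on a domain $\mathcal X$ and a distribution of labeled examples $(X,Y)$ with marginal $\mu$. We make the usual measurability assumptions. Write $\mathrm{err}(f)=\Pr[f(X)\ne Y]$. The instance has *noise level* $\eta>0$ if some $h^*\in H$ has $\mathrm{err}(h^*)\le\eta$. Nothing else is assumed about the labels.

An *oracle learner* draws unlabeled examples, requests some of their labels, and accesses $H$ only through an *ERM oracle*. Given a finite weighted labeled sample, the oracle returns a hypothesis of minimum weighted error. Equivalently, it maximizes a linear objective $\sum_i w_i h(x_i)$ over $H$.

### 2.2 The Benchmark

**Definition 1 (Benchmark and Slack).** $\mathrm{OPT}(\eta',\varepsilon)$ is the least $K\ge1$ for which some randomized procedure makes at most $K$ label queries and, on every instance with class $H$, marginal $\mu$ and noise level $\eta'$, outputs a classifier of error at most $\varepsilon$ with probability at least $2/3$. The procedure knows $H$ and $\mu$, has unlimited computation, and may draw a label at any point of $\mathcal X$.

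A learner that faces noise level $\eta$ and is compared with $\mathrm{OPT}(s\eta,\varepsilon)$ has *slack* $s$.

Here $\varepsilon$ denotes total error. As in Price and Zhou (2023), the target error is at least a constant multiple of the noise level.

### 2.3 Notation

Let $\Delta(f,g)$ be the set on which $f$ and $g$ disagree. For a vector $q$ and a set $A$, write $q(A)=\sum_{i\in A}q_i$. The letter $C$ denotes a sufficiently large absolute constant.

A *Poisson sample with rates* $(a_i)$ is a multiset $S$ with independent multiplicities $S_i\sim\mathrm{Poisson}(a_i)$. If $Z\sim\mathrm{Poisson}(a)$, then $\mathbb E e^{tZ}=e^{a(e^t-1)}$, so Markov's inequality gives

$$\Pr[Z\ge(e-1)a+t]\le e^{-t},\qquad \Pr[Z\le(1-1/e)a-t]\le e^{-t}.\tag{1}$$

Given a failure probability $\delta$, an integer $d$ is a *size bound* if $d\ge C\ln(1/(\eta\delta))$ and $H$ induces at most $e^d$ labelings on any $\lceil100d/\eta^2\rceil$ points. For finite $H$ we may take $d=\ln|H|+O(\ln(1/(\eta\delta)))$. For VC dimension $v\ge1$, Sauer's lemma allows $d=O(v\ln(1/\eta)+\ln(1/\delta))$.

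## 3 Robust Splitting

Throughout §§3–5, we assume $s\ge8\cdot10^7$ and $s\eta\le\varepsilon\le1$, and we put $K=\mathrm{OPT}(s\eta,\varepsilon)$. The learner is given $\eta,s,\varepsilon$ and a size bound $d$. It is not given $K$. We have not optimized the constants.

### 3.1 Splitting under the Marginal

For a finitely supported distribution $\lambda$ on pairs of hypotheses, define

$$r_\lambda(x)=\min_{b\in\{0,1\}}\ \Pr_{(g,h)\sim\lambda}[\,g(x)\ne b\text{ or }h(x)\ne b\,].$$

This is the fraction of pairs that a label at $x$ is certain to break (Dasgupta, 2005). If the benchmark is small, points with large $r_\lambda$ must carry too much mass for the adversary to corrupt. The next lemma is a version for pairs of an argument of Price and Zhou (2023).

**Lemma 2.** *If every pair in the support of $\lambda$ has $\mu(\Delta(g,h))>2\varepsilon+s\eta$, then $\mathbb E_\mu\big(r_\lambda-\frac1{12K}\big)_+\ge s\eta/4$.*

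**Proof.** Put $\tau=1/(12K)$ and suppose the inequality fails. Let $y(x)$ attain the minimum defining $r_\lambda(x)$, and let $A=\{r_\lambda>2\tau\}$. For a pair $(g,h)$, let $W=\Delta(g,y)\cup\Delta(h,y)$. Since $r_\lambda\le2(r_\lambda-\tau)$ on $A$,

$$\mathbb E_\lambda\,\mu(W\cap A)=\int_A r_\lambda\,d\mu<s\eta/2.$$

Hence $\mu(W\cap A)\le s\eta$ with $\lambda$-probability greater than $1/2$.

Fix such a pair, and obtain labelings $g',h'$ by overwriting $g,h$ with $y$ on $A$. Both have noise level $s\eta$, and they disagree on mass greater than $2\varepsilon$. Run the benchmark on $g'$, $h'$ and $y$ with the same random bits, stopping after $K$ queries. With probability at least $1/3$ the first two runs both succeed, so their outputs differ. This requires the run on $y$ to query a point of $W\setminus A$.

Averaged over $\lambda$, the run on $y$ therefore queries $W\setminus A$ with probability greater than $1/6$. But that run is independent of the pair, so each of its queries lies in $W\setminus A$ with probability at most $2\tau$. The total is at most $2\tau K=1/6$, a contradiction. ∎

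### 3.2 Splitting on a Pool

The learner draws a pool of $n=\lceil100d/\eta^2\rceil$ examples, indexed by $[n]$, with hidden labels $y^*\in\{0,1\}^n$. From now on, disagreement sets are subsets of the pool. Put

$$M=2\eta n,\qquad\kappa=s\eta n/8.$$

Call $g$ and $h$ *far* if $|\Delta(g,h)|>(2\varepsilon+(s+1)\eta)n$. Call the points of $\Delta(h^*,y^*)$ *noisy*.

**Lemma 3.** *With probability at least $1-4e^{-d}$, the pool is good in the following sense.*

1. *At most $M$ points are noisy.*
2. *For all $g,h\in H$, the fraction $|\Delta(g,h)|/n$ is within $\eta$ of $\mu(g\ne h)$.*
3. *For every $\lambda$ supported on far pairs and every $\tau\le1/(12K)$,*

$$\sum_{i=1}^n(r_\lambda(i)-\tau)_+\ge\kappa.\tag{2}$$

The proof is in Appendix A.1. On a good pool, a hypothesis that is not far from $h^*$ has error at most $2\varepsilon+(s+3)\eta\le4\varepsilon$.

## 4 The Learner

The learner repeatedly guesses all the labels of the pool and tests the guess. A test either produces a good hypothesis or returns a *counterexample*, a point where the guess differs from $y^*$. Counterexamples are spread out enough that few of them are noisy. The guesses are chosen so that any long sequence of counterexamples must contain many noisy points, or many points from another small set. Together these properties force the learner to stop.

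### 4.1 Testing a Guess

Put $\sigma=s/10^7\ge8$. The test looks for weights $q\in[0,1]^n$ under which every hypothesis that nearly agrees with the guess is close to a single hypothesis $g$. To search for violations of this property, it forces agreement with the guess on a random set of points. This search is the only expensive use of the oracle.

> **Algorithm 1: $\mathrm{Test}(y)$, for a guess $y\in\{0,1\}^n$.**
>
> For $\tau=1,\frac12,\frac14,\dots$, set $q=0$ and repeat steps 1–3 up to $R=\lceil4n^2/\kappa^2\rceil$ times.
>
> 1. Put $\theta=\tau q([n])+\kappa$, and let $g\in H$ minimize $q(\Delta(g,y))$.
> 2. Perform $\lceil2d\,e^{16d/\sigma}\rceil$ trials. In each, draw a Poisson sample $P$ with rates $16dq_i/\theta$. Among the hypotheses that agree with $y$ on $P$, if any, find one $h$ maximizing $|\Delta(g,h)|$. The trial *succeeds* if $h$ is far from $g$ and $q(\Delta(h,y))<\theta/4$.
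> 3. If no trial succeeds, leave both loops. Otherwise take a successful $h$ and put $W=\Delta(g,y)\cup\Delta(h,y)$. Replace $q$ by the projection of $q+(\mathbf 1_W-\tau\mathbf 1)/\sqrt R$ onto $[0,1]^n$.
>
> Finally, request the labels of a Poisson sample with rates $32\sigma dq_i/\theta$. If fewer than $8d$ of its elements disagree with $y$, halt the learner and output $g$. Otherwise return a uniformly random disagreeing element. Elements are counted with multiplicity.

A trial uses no labels and one ERM call. In that call, the points of $P$ have labels $y$ and weight $n+1$, and every pool point also appears with label $1-g$ and weight $1$.

**Lemma 4.** *Fix a good pool and a guess $y$.*

1. *The test makes $e^{16d/\sigma}\mathrm{poly}(d/\eta)$ oracle calls. With probability at least $1-e^{-d}$, it requests $O(\sigma dK)$ labels.*
2. *It halts with an output far from $h^*$ with probability at most $\mathrm{poly}(1/\eta)\,e^{-d}$.*
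3. *For every fixed set $A$ with $|A|\le1029M$, it returns a point of $A$ with probability at most $1/64$.*

The proof is in Appendix A.2.

### 4.2 Expected Marginal Benefits

The guess is assembled from several *levels*. A level has a set $U\subseteq[n]$, a rate $\rho\le d/M$, a batch size $b$, a *center* $c\in H$, and a list of counterexamples. To choose the center, we request the labels of a Poisson sample with rate $\rho$ on $U$ and minimize the empirical error.

For $h\in H$, write $\Delta_h=\Delta(h,c)\cap U$. The list is divided into consecutive batches of $b$ entries, and it holds at most $J=256d$ batches. Let $B(h)$ be $1/b$ times the number of entries of completed batches that lie in $\Delta_h$. Thus $0\le B(h)\le J$.

**Definition 5 (Expected Marginal Benefit).** For a multiset $S$ of points of $U$, let

$$F(S)=\max_{h\in H}\big\{S(\Delta_h)-7\rho|\Delta_h|+B(h)\big\}.$$

With $S$ a fresh Poisson sample of rate $\rho$ on $U$, the *potential* of the level and the *expected marginal benefit* of $i\in U$ are

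$$\Phi=\mathbb E F(S),\qquad G(i)=\mathbb E[F(S+i)-F(S)].$$

Evaluating $F$ takes one ERM call and no labels. The differences $F(S+i)-F(S)$ lie in $[0,1]$. By Hoeffding's inequality, an average $\hat G(i)$ of $32d$ samples is within $1/8$ of $G(i)$, except with probability $2e^{-d}$.

The level passes the set $U'=\{i\in U:\hat G(i)>3/8\}$ to the next level, and it guesses $c$ on $U\setminus U'$. It recomputes $U'$ after each completed batch. We call a level *sound* if all its estimates are within $1/8$ and $\rho|\Delta_{h^*}|\le9d$.

**Lemma 6.** *On a good pool, the center satisfies $\rho|\Delta_{h^*}|\le9d$ with probability at least $1-2e^{-d}$.*

**Proof.** The number of sample errors of $h$ is Poisson with mean $a_h=\rho|\Delta(h,y^*)\cap U|$, and $a_{h^*}\le\rho M\le d$. By (1) and a union bound over labelings, the following hold except with probability $2e^{-d}$: $h^*$ makes at most $ed$ errors, and every $h$ makes at least $(1-1/e)a_h-2d$. Then $a_c\le(e+2)d/(1-1/e)<8d$, and $\rho|\Delta_{h^*}|\le a_c+a_{h^*}\le9d$. ∎

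The next lemma shows that few points have large marginal benefit.

**Lemma 7.** *A sound level has $|U'|\le1028d/\rho$.*

**Proof.** Let $\Psi(S)=\max_h\{2S(\Delta_h)-7\rho|\Delta_h|\}$. Summing over the distinct labelings of the pool and using Jensen's inequality,

$$\mathbb E\Psi(S)\le\ln\sum_h e^{(e^2-1-7)\rho|\Delta_h|}\le d.\tag{3}$$

Let $h_S$ attain $F(S)$. Removing one copy of $i$ from $S$ lowers $F$ by at most $\mathbf 1[i\in\Delta_{h_S}]$. The Poisson identity $\rho\,\mathbb E\phi(S+i)=\mathbb E[S_i\phi(S)]$ therefore gives

$$\rho\sum_{i\in U}G(i)=\mathbb E\sum_{i:S_i>0}S_i\big(F(S)-F(S-i)\big)\le\mathbb E\,S(\Delta_{h_S}).$$

Taking $h=c$ shows that $F(S)\ge0$, so

$$S(\Delta_{h_S})\le S(\Delta_{h_S})+F(S)\le\Psi(S)+J.$$

Hence $\rho\sum_iG(i)\le d+J=257d$. Every $i\in U'$ has $G(i)\ge1/4$, which proves the bound. ∎

Counterexamples at the remaining points raise the potential slowly. If most of them agreed with $h^*$, its score would overtake the potential.

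**Lemma 8.** *If a sound level completes $J$ batches, at least a quarter of the entries of its list are noisy.*

**Proof.** With an empty list, $\Phi\le d$ by (3). Suppose a batch $i_1,\dots,i_b$ is completed. A maximum of averages is at most the average of the maxima, so for every $S$,

$$F_{\rm new}(S)\le\frac1b\sum_{j=1}^bF(S+i_j).$$

Each $i_j$ lies outside $U'$, so $G(i_j)\le1/2$. The potential thus rises by at most $1/2$ per batch. After $J$ batches,

$$B(h^*)-63d\le\Phi\le d+J/2,$$

and so $B(h^*)\le3J/4$. Every entry $i$ has $c(i)\ne y^*_i$. An entry that is not noisy therefore lies in $\Delta_{h^*}$ and contributes $1/b$ to $B(h^*)$. There are at most $3Jb/4$ such entries. ∎

### 4.3 Combining the Levels

We stack $L$ levels, so that the set passed on by the last one has size $O(M)$. A change to one level invalidates the later ones, and an adversary could exploit this by directing all its noise at the first level. We prevent this by giving earlier levels much larger batches. Put

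$$D=4J=1024d,\qquad L=\Big\lceil\sqrt{\ln(1/\eta)/\ln D}\Big\rceil,\qquad\beta=(n/M)^{1/L},\qquad T=2D^L.$$

Level $\ell$ has rate $\rho_\ell=d\beta^\ell/n$ and batch size $b_\ell=D^{L-\ell}$. Its set is $U_\ell$, where $U_1=[n]$ and $U_{\ell+1}=U_\ell'$. To *restart* level $\ell$ is to discard its list, choose a new center, and compute $U_{\ell+1}$.

> **Algorithm 2: The learner.**
>
> Draw the pool, and restart levels $1,\dots,L$ in order. Then repeat the following at most $T$ times.
>
> 1. Let $y$ equal the center of level $\ell$ on $U_\ell\setminus U_{\ell+1}$ for each $\ell$, and let $y=0$ on $U_{L+1}$.
> 2. Run $\mathrm{Test}(y)$. Unless it halts the learner, it returns a point $i$.
> 3. If $i\in U_{L+1}$, *ignore* it and begin the next round. Otherwise append $i$ to the list of the level $\ell$ with $i\in U_\ell\setminus U_{\ell+1}$.
> 4. If this completes a batch, do the following. If it is the $J$th batch, *retire* the list by emptying it. In either case, recompute $U_{\ell+1}$ and restart levels $\ell+1,\dots,L$ in order.

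## 5 Guarantees for the Learner

### 5.1 Learning with an ERM Oracle

**Theorem 9.** *Let $s\ge8\cdot10^7$ and $s\eta\le\varepsilon\le1$, and let $d$ be a size bound. There is an oracle learner that, on every instance of noise level $\eta$, with probability at least $1-\delta$ outputs a hypothesis of error at most $4\varepsilon$ after requesting at most*

$$C\,d^3\exp\Big(2\sqrt{\ln(1/\eta)\,\ln(1024d)}\Big)\cdot\mathrm{OPT}(s\eta,\varepsilon)$$

*labels. It uses $O(d/\eta^2)$ unlabeled examples and $e^{Cd/s}\,\mathrm{poly}(d/\eta)$ ERM calls.*

**Proof.** The benchmark is nondecreasing in $s$. We may therefore replace $s$ by $\min\{s,10^7d\}$ and assume $\sigma\le d$. Run Algorithm 2.

Put $\Gamma=\exp\sqrt{\ln(1/\eta)\ln D}$. Then $\beta\le\Gamma$, $T\le2D\Gamma=\mathrm{poly}(d/\eta)$, and $L\le d$. The oracle bound follows from Lemma 4, since outside the test a round takes $O(Lnd)$ calls.

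By Lemmas 3, 4 and 6 and a union bound, the following hold except with probability $\mathrm{poly}(d/\eta)e^{-d}$: the pool is good, every level is sound, every test requests $O(\sigma dK)$ labels, and no test outputs a hypothesis far from $h^*$. Lemma 7 then gives

$$|U_{\ell+1}|\le1028n/\beta^\ell,\qquad\text{and in particular}\quad|U_{L+1}|\le1028M.$$

*Termination.* Suppose all $T$ tests return counterexamples. Each of them ends up ignored, retired, discarded in a restart, or still stored. The number still stored is at most $\sum_\ell Jb_\ell\le2Jb_1=T/4$. Completing a batch at level $\ell$ discards at most

$$\sum_{j>\ell}Jb_j\le2Jb_\ell/D=b_\ell/2$$

entries. Each counterexample belongs to at most one completed batch, so at most $T/2$ are discarded in all. Hence at least $T/4$ are ignored or retired.

Call a round *bad* if it starts with $|U_{L+1}|\le1028M$ and returns a point that is noisy or lies in $U_{L+1}$. By Lemma 8 and the count above, at least $T/16$ rounds are bad. On the other hand, Lemma 4 shows that on a good pool each round is bad with conditional probability at most $1/64$. The probability of $T/16$ bad rounds is therefore at most

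$$\exp\big((e-1)T/64-T/16\big)\le e^{-d}.$$

Outside this event some test halts. Its output is not far from $h^*$, so it has error at most $4\varepsilon$.

*Labels.* There are at most $L(T+1)$ restarts. Each requests a Poisson number of labels with mean $\rho_\ell|U_\ell|\le1028d\beta$. By (1), this number is $O(d\beta)$ except with probability $e^{-d}$. The total is

$$O(T\sigma dK+LTd\beta)=O(d^3\Gamma^2K).$$

The overall failure probability is $\mathrm{poly}(d/\eta)e^{-d}$, which is at most $\delta$ by the definition of a size bound. ∎

For a class of VC dimension $v$ and constant $\delta$, slack $s=Cv$ makes the number of calls $\mathrm{poly}(v/\eta)$. The label overhead is $\eta^{-o(1)}$ whenever $v=\eta^{-o(1)}$.

### 5.2 Learning with a Constrained Oracle

A *constrained ERM oracle* maximizes a linear objective over the hypotheses that satisfy one given linear inequality, or reports that there are none.

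**Corollary 10.** *With a constrained ERM oracle, Theorem 9 holds at the constant slack $s=8\cdot10^7$ with $\mathrm{poly}(d/\eta)$ calls.*

**Proof.** Replace the trials of Algorithm 1 by one call that maximizes $|\Delta(g,h)|$ subject to $q(\Delta(h,y))\le\theta/\sigma$. The analysis in Appendix A.2 needs only that some trial succeeds when $h^*$ satisfies this constraint and is far from $g$. That now happens with certainty. ∎

## 6 Hardness of Competing with Small Slack

We now show that the exponential cost of the trials cannot be avoided by any learner. The bound holds even if the learner knows the marginal, may query any point, and has unlimited computation between calls.

**Theorem 11.** *There is an absolute constant $c_0>0$ with the following property. Let $s\ge1$, let $0<\eta\le\varepsilon\le c_0\sqrt{\eta/s}$, and let $k\ge\ln(1/\eta)$ be an integer. Consider any randomized learner that makes at most $e^{k/2}$ ERM calls and at most $k/(100\varepsilon)$ label queries. There is an instance of noise level $\eta$, with uniform marginal on $\lceil200k/\eta\rceil$ points, such that*

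$$\mathrm{VC}(H)\le Csk,\qquad\ln|H|\le Ck\big(s+\ln(1/\eta)\big),\qquad\mathrm{OPT}(s\eta,10s\eta)\le Csk,$$

*and the learner's error exceeds $\varepsilon$ with probability at least $9/10$. The oracle may be taken to break ties lexicographically.*

For example, take $s$ constant, $\varepsilon$ any constant multiple of $\eta$ that is at least $10s\eta$, and $k=\lceil\ln^2(1/\eta)\rceil$. The benchmark is then polylogarithmic in $1/\varepsilon$. Every learner with polynomially many calls needs $\Omega(\mathrm{VC}(H)/\varepsilon)$ labels, which is the cost of passive ERM up to a logarithmic factor.

The construction hides a sparse random hypothesis among *decoys*, each distributed as the union of $\Theta(s)$ copies of it. Roughly speaking, a linear objective that gives the hidden hypothesis a positive score gives some decoy a larger one. The key of a decoy survives noise $s\eta$, while the much lighter key of the hidden hypothesis can be erased with noise $\eta$.

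### 6.1 The Construction

In this section the domain is $[n]$ with $n=\lceil200k/\eta\rceil$, and we identify classifiers with subsets of it. Let $m=\lceil41s\rceil$. Divide the domain into a *key region* $X_0$ of $10^{10}mk$ points and a *main region* $X_1$. Let $\nu$ be the law of a random set that contains each point $i$ independently with probability

$$p_i=10^{-8}/m\quad(i\in X_0),\qquad p_i=8\varepsilon\quad(i\in X_1).$$

The hypotheses of the theorem imply $s\eta\le c_0^2$ and $s\varepsilon\le c_0^2$. For small $c_0$, it follows that $k$ exceeds any required absolute constant, that $|X_1|\ge n/2$, and that

$$e^{12}mp_i\le1\ \text{ for all }i,\qquad e^{12}m\sum_ip_i^2\le k.\tag{4}$$

In the second inequality, $X_0$ contributes $10^{-6}e^{12}k<k/2$ and $X_1$ contributes $O(c_0^2k)$.

Let $\nu_m$ be the law of the union of $m$ independent draws from $\nu$.

**Lemma 12.** *There is a family $\mathcal Z$ of $\lceil e^{2mk}\rceil$ decoys with two properties.*

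1. *Every halfspace $\{z:w(z)\ge t\}$ of $\nu_m$-measure at least $e^{-mk}/2$ contains a decoy.*
2. *Any two members of $\mathcal Z_0=\mathcal Z\cup\{\emptyset\}$ differ on at least $25mk$ points of $X_0$.*

Fix such a family. For a set $u$, define

$$H_0=\{z\cup A:z\in\mathcal Z_0,\ |A|\le2k\},\qquad H_u=H_0\cup\{u\}.$$

The instance indexed by $u$ has class $H_u$, and its labels are $1$ exactly on $u\cap X_1$. Call $u$ *admissible* if $|u\cap X_0|\le200k$. In that case $\mathrm{err}(u)\le\eta$.

**Lemma 13.** *For admissible $u$, the class $H_u$ satisfies the three displayed bounds of Theorem 11.*

Both lemmas are proved in Appendix A.3.

### 6.2 Hiding from One Call

**Lemma 14.** *Fix $w\in\mathbb R^n$. With probability at least $1-2e^{-k}$ over $u\sim\nu$, there are $z\in\mathcal Z_0$ and a set $A$ with $|A|\le k$ such that $w(z\cup A)\ge w(u)$.*

**Proof.** Let $A$ index the $k$ largest positive weights, or all positive weights if there are fewer. Let $w'$ be $w$ with its entries on $A$ set to zero, and let $\omega=\max\{0,\max_iw'_i\}$. If $\omega>0$, then $|A|=k$ and every weight on $A$ is at least $\omega$.

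Let $t$ be the largest number with $\Pr[w'(u)\ge t]\ge e^{-k}$. Then $\Pr[w'(u)>t]<e^{-k}$. By (4), $\Pr[|u\cap A|>k/2]\le2^ke^{-6k}\le e^{-k}$. Assume from now on that $w'(u)\le t$ and $|u\cap A|\le k/2$.

If $t\le k\omega/2$, then $w(u)\le w(u\cap A)+k\omega/2\le w(A)$, and we take $z=\emptyset$.

Suppose instead that $t>k\omega/2$. Draw $u_1,\dots,u_m$ independently from $\nu$, and let $\bar u$ be their union. Let $N_i$ count the sets that contain $i$, and let $V=\sum_i(N_i-1)_+$ count the repetitions. By (4),

$$\mathbb Ee^{12(N_i-1)_+}\le1+\sum_{j\ge2}\frac{(mp_i)^je^{12(j-1)}}{j!}\le1+e^{12}(mp_i)^2.$$

Hence $\mathbb Ee^{12V}\le e^{mk}$ and $\Pr[V>mk/4]\le e^{-2mk}$. With probability at least $e^{-mk}-e^{-2mk}\ge e^{-mk}/2$, we therefore have both $V\le mk/4$ and $w'(u_j)\ge t$ for every $j$. On this event,

$$w'(\bar u)=\sum_jw'(u_j)-\sum_iw'_i(N_i-1)_+\ge mt-\frac{mk\omega}4\ge\frac{mt}2\ge t.$$

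By Lemma 12, some decoy $z$ has $w'(z)\ge t$. It satisfies $w(z\cup A)\ge t+w(A)\ge w(u)$. ∎

### 6.3 Proof of Theorem 11

Draw $u\sim\nu$ and fix the learner's random bits. Consider an *ideal run*, in which label queries are answered correctly but the oracle optimizes over $H_0$. We may perturb each objective so that distinct sets have distinct scores, preserving strict comparisons and breaking ties lexicographically. The real run then agrees with the ideal run until a call on which $u$ outscores all of $H_0$. We say that such a call *exposes* $u$.

At any stage of the ideal run, let $I$ be the set of points of $X_1$ queried so far. Each new point belongs to $u$ with probability $8\varepsilon$, and $|I|\le k/(100\varepsilon)$. Thus $|u\cap I|\le k$ throughout the run, except with probability at most $e^{0.08(e-1)k-k}\le e^{-k/2}$.

Condition on a history with $|u\cap I|\le k$, and let $w$ be the next objective. The conditional law of $u\setminus I$ is $\nu$ conditioned on avoiding $I$. That event has probability $(1-8\varepsilon)^{|I|}\ge e^{-0.16k}$.

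Let $w^\circ$ be $w$ with its entries on $u\cap I$ set to zero, and apply Lemma 14 to $w^\circ$. Except with conditional probability $2e^{-0.84k}$, we obtain $z$ and $A$ with $w^\circ(z\cup A)\ge w^\circ(u\setminus I)$. The set $z\cup A\cup(u\cap I)$ belongs to $H_0$, and its score is

$$w^\circ(z\cup A)+w(u\cap I)\ge w(u).$$

Summing over at most $e^{k/2}$ calls, the probability that $u$ is ever exposed is $e^{-\Omega(k)}$.

At the end of the ideal run, at least $n/4$ points of $X_1$ are unqueried. Given the history, their labels are independent, and each equals $1$ with probability $8\varepsilon\le1/2$. The output therefore errs on each independently with probability at least $8\varepsilon$. By a Chernoff bound, its error is at most $\varepsilon$ with probability at most $e^{-\varepsilon n/4}\le e^{-50k}$.

Finally, $|u\cap X_0|$ has mean $100k$, so $u$ is admissible except with probability $e^{-\Omega(k)}$. Averaging over the learner's random bits and over $u$ gives an admissible $u$ on which the real run succeeds with probability at most $1/10$. Lemma 13 completes the proof. ∎

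### 6.4 The Threshold

Let $\eta\to0$, and consider all classes with $\ln|H|\le d$, where $d=\omega(\ln^2(1/\eta))$ and $d=\eta^{-o(1)}$. Call a learner *$s$-competitive* if, for every such instance of noise level $\eta$ and every $\varepsilon\ge s\eta$, it reaches error $O(\varepsilon)$ using $\eta^{-o(1)}\mathrm{OPT}(s\eta,\varepsilon)$ labels with probability at least $2/3$.

**Corollary 15.** *Let $1\le s\le d$. An $s$-competitive learner with $\mathrm{poly}(1/\eta)$ ERM calls exists if and only if $s=\Omega(d/\ln(1/\eta))$. If $s\ge\ln(1/\eta)$ and $s=o(d/\ln(1/\eta))$, the number of calls that is necessary and sufficient is $e^{\Theta(d/s)}$.*

**Proof.** Theorem 9 gives both upper bounds. For the lower bounds, suppose that $s=o(d/\ln(1/\eta))$, passing to a subsequence if necessary. Take

$$k=\Big\lfloor\frac{d}{C(s+\ln(1/\eta))}\Big\rfloor=\omega(\ln(1/\eta)).$$

The classes of Theorem 11 then have $\ln|H|\le d$ and $\mathrm{OPT}(s\eta,10s\eta)=\eta^{-o(1)}$. An $s$-competitive learner must reach error $O(s\eta)$ on them with $\eta^{-o(1)}$ labels. This error is eventually below $c_0\sqrt{\eta/s}$, and $k/(s\eta)\ge\eta^{-1+o(1)}$. By Theorem 11, the learner needs more than $e^{k/2}$ calls. This is superpolynomial in $1/\eta$, and it is $e^{\Omega(d/s)}$ when $s\ge\ln(1/\eta)$. ∎

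## 7 Related Work

### 7.1 Competitive Active Learning

Hegedüs (1995) and Dasgupta (2004) obtained logarithmic overhead for explicitly given classes without noise. Dasgupta (2005) introduced the splitting index. Tosh and Dasgupta (2017) made splitting efficient given a sampler for the version space, and Gonen, Sabato and Shalev-Shwartz (2013) gave an efficient greedy method for halfspaces with a margin.

The closest work to ours is that of Price and Zhou (2023). At constant slack their label overhead is logarithmic in the size of a cover of $H$, which is smaller than ours, but their learner needs the marginal and an explicit list of hypotheses. Theorem 9 dispenses with both. Theorem 11 shows that an ERM oracle cannot efficiently replace the list at their slack.

### 7.2 Oracle-Efficient Active Learning

Dasgupta, Hsu and Monteleoni (2007), Beygelzimer et al. (2010) and Huang et al. (2015) reduce agnostic active learning to ERM, with guarantees in terms of the disagreement coefficient or refinements of it. Katz-Samuels et al. (2021) obtain sharper instance-dependent bounds through experimental design. As Price and Zhou observe, neither kind of bound is competitive on all instances.

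### 7.3 Limits of Optimization Oracles

Hazan and Koren (2016) and Attias, Hanneke and Ramaswami (2025) prove lower bounds for online learning with oracles. Wu (2026) shows that polynomially many weighted ERM calls cannot match the optimal mistake bound in realizable transductive prediction. In those models the learner does not choose which labels it sees, and the difficulty does not come from label noise.

### 7.4 Techniques

Testing a guess by querying a set that certifies it goes back to Hegedüs (1995). Finding such a set by reweighting follows Clarkson (1995) and Brönnimann and Goodrich (1995). Our potential combines Poisson perturbations, as used by Haghtalab et al. (2022), with an offset term in the style of Liang, Rakhlin and Sridharan (2015). Lemma 7 is a self-bounding argument (Boucheron, Lugosi and Massart, 2000). Lemma 8 bounds the gain from unknown future points by their current expected marginal benefits. Golovin and Krause (2011) use such a bound for adaptive submodular objectives, and here convexity takes the place of submodularity.

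## 8 Conclusions

In competitive agnostic active learning, replacing enumeration by an ERM oracle costs noise tolerance. In the range of Corollary 15, slack $s$ requires $e^{\Theta(d/s)}$ calls, and polynomially many calls suffice exactly when $s=\Omega(d/\ln(1/\eta))$. The cost comes from one task, finding a distant hypothesis that nearly fits a guess, and it disappears if the oracle accepts a side constraint.

Our tightness claims concern slack and oracle calls. We make no such claim for the subpolynomial label overhead of Theorem 9, and that theorem does not cover target errors below $s\eta$.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 3

Part 1 fails with probability at most $e^{-2\eta^2n}\le e^{-d}$, by Hoeffding's inequality.

For the other parts, let $\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\xi_if(X_i)$, where the $\xi_i$ are independent uniform signs. We use the following standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

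- A binary class with at most $N$ labelings on any $n$ points has $\mathcal R\le\sqrt{2\ln N/n}$.
- $\mathcal R$ is subadditive. It does not increase under convex hulls or under composition with a 1-Lipschitz function.
- For a $[0,1]$-valued class, each one-sided uniform deviation of empirical from true means is at most $2\mathcal R+\sqrt{d/(2n)}$, except with probability $e^{-d}$.

The classes $\{g\oplus h\}$, $\{g\vee h\}$ and $\{1-(g\wedge h)\}$ each have at most $e^{2d}$ labelings, so each has $\mathcal R\le2\sqrt{d/n}$. Since $\sqrt{d/n}\le\eta/10$, the first class gives part 2, except with probability $2e^{-d}$.

Each $r_\lambda$ is the minimum of two functions, taken from the convex hulls of the other two classes. Since $\min(a,b)=(a+b-|a-b|)/2$, the functions $(r_\lambda-\frac1{12K})_+$ form a class with $\mathcal R\le4\sqrt{d/n}$. Except with probability $e^{-d}$, their empirical means all fall short of their true means by at most $\eta$.

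By part 2, far pairs satisfy the hypothesis of Lemma 2. At $\tau=1/(12K)$, the left side of (2) is therefore at least $(s/4-1)\eta n\ge\kappa$. Decreasing $\tau$ only increases it. ∎

### A.2 Proof of Lemma 4

*The loops end.* Inequality (2) holds for $\tau\le1/(12K)$ because the pool is good. It also holds on every pool for $\tau\le s\eta/2$, since $\sum_ir_\lambda(i)\ge\mathbb E_\lambda|\Delta(g,h)|>s\eta n$.

Fix a value of $\tau$ for which (2) holds, and suppose all $R$ iterations find a successful trial. Let $q^j$, $\theta_j$ and $W_j$ be the values in iteration $j$. The hypothesis $g$ minimizes $q^j(\Delta(\cdot,y))$, so $q^j(W_j)<\theta_j/2$. Hence

$$\langle\mathbf 1_{W_j}-\tau\mathbf 1,\ q^j\rangle<\kappa/2.$$

Let $\lambda$ be uniform on the $R$ far pairs found. The fraction of the sets $W_j$ that contain $i$ is at least $r_\lambda(i)$, so (2) gives

$$\max_{q\in[0,1]^n}\frac1R\sum_j\langle\mathbf 1_{W_j}-\tau\mathbf 1,\ q\rangle\ge\kappa.$$

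Projected gradient ascent with step $\alpha$ and gradients $v_j$ has regret at most $\|q-q^1\|^2/(2\alpha)+\frac\alpha2\sum_j\|v_j\|^2$ against any $q$ (Zinkevich, 2003). Here that is at most $n\sqrt R$. It follows that $\kappa/2<n/\sqrt R$, contradicting the choice of $R$.

The loops therefore end after $\mathrm{poly}(1/\eta)$ iterations, with $\tau\ge1/(24K)$.

*Part 1.* The oracle bound follows from the iteration count. The final sample has mean size $32\sigma d\,q([n])/\theta\le32\sigma d/\tau=O(\sigma dK)$, and (1) gives the label bound.

*Part 2.* Consider an iteration in which $h^*$ is far from $g$ and $q(\Delta(h^*,y))\le\theta/\sigma$. The sample $P$ of a trial misses $\Delta(h^*,y)$ with probability at least $e^{-16d/\sigma}$.

Every $h$ with $q(\Delta(h,y))\ge\theta/4$ has $q(\Delta(h,y)\setminus\Delta(h^*,y))\ge\theta/8$, because $\sigma\ge8$. Independently of the previous event, $P$ meets all these differences with probability at least $1-e^de^{-2d}\ge1/2$.

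When both events occur, $h^*$ agrees with $y$ on $P$, and every $h$ that does so has $q(\Delta(h,y))<\theta/4$. The hypothesis found is at least as distant from $g$ as $h^*$ is, so the trial succeeds. All trials of the iteration thus fail with probability at most $e^{-d}$.

Take a union bound over the iterations. Except with probability $\mathrm{poly}(1/\eta)e^{-d}$, at the end of the loops either $g$ is not far from $h^*$, or $q(\Delta(h^*,y))>\theta/\sigma$. Put $\zeta=q(\Delta(y,y^*))$. Since $\theta/\sigma\ge\kappa/\sigma\ge2M$, the second case gives

$$\zeta>\theta/\sigma-M\ge\theta/(2\sigma).$$

The number of disagreements in the final sample is Poisson with mean $32\sigma d\zeta/\theta\ge16d$. By (1), it is below $8d$ with probability at most $e^{-d}$.

*Part 3.* Condition on the outcome of the loops. If $\zeta\le\theta/(8\sigma)$, the number of disagreements has mean at most $4d$. By (1), the test then returns a point with probability at most $e^{-d}\le1/64$.

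Otherwise, given that a point is returned, it equals $i\in\Delta(y,y^*)$ with probability

$$\frac{q_i}{\zeta}\le\frac{8\sigma}{\kappa}=\frac{128}{10^7M}.$$

The probability that it lies in $A$ is at most $1029\cdot128/10^7<1/64$. ∎

### A.3 Proofs for the Hard Instances

**Proof of Lemma 12.** Draw $N=\lceil e^{2mk}\rceil$ decoys independently from $\nu_m$.

For $n\ge2$, halfspaces cut out at most $2^{n^2}$ subsets of $\{0,1\}^n$ (Muroga, 1971). The first property therefore fails with probability at most $2^{n^2}\exp(-e^{mk}/2)$. This is below $1/4$, since $n\le201ke^k$ and $m\ge41$.

A decoy contains each key point independently with a probability between $10^{-8}/2$ and $10^{-8}$. The key distance between two decoys, or between a decoy and $\emptyset$, is thus binomial with mean at least $50mk$. It is below $25mk$ with probability at most $e^{-50mk/8}$. There are at most $e^{5mk}$ pairs, so the second property also fails with probability below $1/4$. ∎

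**Proof of Lemma 13.** The bound on $\ln|H_u|$ follows from

$$|H_u|\le(N+1)(en/2k)^{2k}+1.$$

Suppose $H_u$ shatters $v\ge20k$ points. These points have at most $2^{v/2}$ subsets of size at most $2k$. Hence $2^v\le(N+2)2^{v/2}$, which gives $v=O(sk)$.

It remains to describe a benchmark procedure. It knows $\mathcal Z$ and $u$. Consider any labels for which some $h\in H_u$ has error at most $s\eta$. If $h=z\cup A\in H_0$, call $z$ its *base*. Otherwise $h=u$, and its base is $\emptyset$. In both cases, $h$ differs from its base on at most $200k$ key points.

The expected number of errors of the base on $X_0$ is therefore at most

$$s\eta n+200k\le401sk\le10mk.$$

By Lemma 12, every other member of $\mathcal Z_0$ makes at least $15mk$ expected errors there. Since $|X_0|=10^{10}mk$, the error rates differ by an absolute constant. By Hoeffding's inequality, $O(\ln N)=O(sk)$ uniform queries in $X_0$ identify the base with probability at least $0.995$.

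If the base is a decoy, output it. Its error is at most $s\eta+2k/n\le2s\eta$.

If the base is $\emptyset$, then some $f\in\{\emptyset,u\}$ has error at most $2s\eta$. Choose between $\emptyset$ and $u$ by a majority vote over a constant number of uniform queries in $u$ (no vote is needed if $u=\emptyset$). If the error rate of $f$ on $u$ is at most $1/4$, the vote selects $f$ with probability at least $0.995$. Otherwise $|u|/n\le8s\eta$, and both choices have error at most $10s\eta$.

The procedure makes $O(sk)$ queries and, with probability at least $0.99$, outputs a member of $H_u$ of error at most $10s\eta$. ∎
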